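# Proper Scoring Rules for Survival Analysis without Oracle Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranked probability score and the pinball loss can be extended to right-censored data by splitting each censored observation with a weight. Yanagisawa (2023) proved that these extensions are proper when the weights come from the true event-time distribution. Later extensions need the true censoring distribution instead. We show that two forecasts can be compared with neither. Both are scored with the weights of their average, at thresholds given by the observed times of other subjects with the same censoring distribution. The true forecast then wins in expectation, for all event-time and censoring distributions, with at least half the margin of the corresponding score that knows the censoring distribution. For prescribed thresholds and continuous censoring, the ranked probability score is proper in this sense if and only if a Hardy operator has norm at most 2. We also treat fixed grids under arbitrary censoring, comparisons between two incorrect forecasts, and the convergence of iterative reweighting.

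## 1 Introduction

A *scoring rule* assigns a loss to a probabilistic forecast once the outcome is known. It is *proper* if no forecast has a smaller expected loss than the true distribution, and *strictly proper* if every other forecast has a larger one (Gneiting & Raftery, 2007). The ranked probability score and the pinball loss are convenient examples, because they need only a cumulative distribution function (CDF) or its quantiles.

In *survival analysis* the outcome is an event time, and it may be *right censored*: follow-up ends before the event occurs. Yanagisawa (2023) studied extensions of four classical scores in which a censored observation is divided among its possible outcomes by weights $w$. The main theorems of that paper state that

$$\mathbb E[S(\hat F,(z,\delta);w)]\ \ge\ \mathbb E[S(F,(z,\delta);w)]\tag{1}$$

for every forecast $\hat F$, provided that $w$ is computed from the true CDF $F$. An evaluator does not know $F$, and so cannot compute these scores. Letting each forecast supply its own weights does not solve the problem: in the experiments of Jonkers et al. (2026), this can put the truth in last place. Their remedy uses the censoring distribution, which is also unknown in general.

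**Our contributions.** We prove (1) with weights computed from $(F+\hat F)/2$. An evaluator who holds two forecasts can form these *midpoint weights* without knowing which forecast, if either, is true.

First, we show that the censored ranked probability score and Portnoy's extension of the pinball loss are strictly proper with midpoint weights, with explicit margins (Theorems 4.3 and 4.6). The thresholds must have a hazard at least as large as the censoring hazard. This is automatic when they are the observed times of other subjects with the same censoring distribution.

Second, we give a necessary and sufficient condition for the ranked probability score with prescribed thresholds under continuous censoring (Theorem 4.4).

Third, we show that no choice of weights makes prescribed thresholds work for all censoring distributions, and that an explicit correction term does (Theorems 4.7 and 4.8). The corrected comparison needs one observation and no assumption beyond conditionally independent censoring.

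Finally, we bound the result of a comparison in which neither forecast is true (Theorem 5.1), and we prove that iterative reweighting converges globally on convex model families (Theorem 6.1).

As in (1), both forecasts are scored with the same weights. We therefore obtain pairwise comparisons, and not one number per forecast. We make no claim of properness for the discretized logarithmic score or the multiclass Brier score.

## 2 Related Work

Earlier proper scores for censored data can be grouped by what they require.

- **The event-time distribution.** The weights go back to the self-consistency equation of Efron (1967) and the censored quantile regression of Portnoy (2003). Yanagisawa (2023, Theorems 4.5–4.8) proved properness for correct weights. Pearce et al. (2022) recompute the weights from the current model during training, which is known as *iterative reweighting* (IR).
- **The censoring distribution.** Inverse probability of censoring weighting gives proper scores when this distribution is correct (Graf et al., 1999; Alberge et al., 2025), and Han et al. (2021) learn it with a second model. The most general construction we know is that of Jonkers et al. (2026). Their censored ranked probability score has expected excess $\int \Pr(C>t)(\hat F(t)-F(t))^2dt$, where $C$ is the censoring time. We use this as our benchmark.
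- **Every censoring time.** No model is needed when censoring times are fixed or always recorded (Kvamme & Borgan, 2023; Taggart et al., 2026).
- **A forecast density.** The censored logarithmic score (Rindt et al., 2022) and the hazard scores of Dawid & Musio (2014) need no weights. In continuous time they do not apply to step-function forecasts. Moreover, a forecast uniformly close to $F$ can have an infinite expected logarithmic score.

Several of our tools have precedents. Comparing two candidates through their average is a device from robust testing (Baraud, 2011). Hardy-type operators appear in the information calculus for hazards (Ritov & Wellner, 1988; Efron & Johnstone, 1990). Our condition on the thresholds plays a role similar to on-policy sampling in temporal-difference learning (Tsitsiklis & Van Roy, 1997). To our knowledge, properness with midpoint weights has not been studied before.

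## 3 Preliminaries

Let $T\in(0,\infty)$ be the event time, $C\in(0,\infty]$ the censoring time, and $X$ the feature vector. We observe $z=T\wedge C$ and $\delta=\mathbf 1(T\le C)$, where $\wedge$ denotes the minimum.

**Assumption 3.1.** $T$ and $C$ are independent given $X$.

We condition on $X=x$ and suppress $x$. All our inequalities can afterwards be averaged over $x$. Write $F(t)=\Pr(T\le t)$ and $G(t)=\Pr(C\ge t)$. A *forecast* is any CDF on $(0,\infty)$, and for a forecast $R$ we put $\bar R=1-R$. Atoms and ties are allowed unless stated otherwise.

A *reference forecast* $R$ defines, for each threshold $\zeta$, the label

$$y_\zeta=\begin{cases}0&\text{if } z>\zeta,\\ 1&\text{if } z\le\zeta,\ \delta=1,\\ w_R(z,\zeta)&\text{if } z\le\zeta,\ \delta=0,\end{cases}\qquad w_R(c,\zeta)=\frac{R(\zeta)-R(c)}{1-R(c)},$$

where $0/0=0$. The censored binary Brier score and ranked probability score are

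$$S_\zeta(\hat F;R)=y_\zeta(1-\hat F(\zeta))^2+(1-y_\zeta)\hat F(\zeta)^2,\qquad S_{\rm RPS}(\hat F;R)=\int S_\zeta(\hat F;R)\,\mu(d\zeta).$$

Here $\mu$ is a probability distribution of thresholds on $(0,\infty)$, and we omit the argument $(z,\delta)$. With $\mu$ uniform on a finite grid and $R=F$, these are the scores of Yanagisawa (2023), up to normalization. A continuous $\mu$ can be realized by a finite random grid. For instance, the grid $\{(i-U)z_{\max}/B\}_{i=1}^B$, with $U$ uniform on $(0,1)$, gives the uniform distribution on $(0,z_{\max})$ in expectation for every $B$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The error of a forecast is measured by

$$d(\hat F)^2=\int G(t)\,(\hat F(t)-F(t))^2\,\mu(dt).$$

Apart from the convention at atoms of $C$, this is the benchmark of Section 2 with thresholds drawn from $\mu$.

## 4 Proper Scoring Rules with Midpoint Weights

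For a score $S$ and two forecasts, define

$$D(F_0,F_1)=S(F_1;R)-S(F_0;R),\qquad R=\tfrac12(F_0+F_1).$$

Positive values favor $F_0$, and exchanging the forecasts changes the sign. A subscript on $D$ indicates the score.

**Definition 4.1.** For a given censoring distribution, $S$ is *proper with midpoint weights* if $\mathbb E[D(F,\hat F)]\ge0$ for every true CDF $F$ and every forecast $\hat F$. It is *strictly proper with midpoint weights* on an interval if, in addition, equality forces $\hat F=F$ on that interval.

**Definition 4.2.** The distribution $\mu$ is *admissible* if it is the law of $C'\wedge W$, where $C'$ has the law of $C$ and $W\in(0,\infty]$ is independent of $C'$.

Admissible thresholds can be obtained in two ways without knowing $G$.

- **Observed times.** Use the observed time $T'\wedge C'$ of an independent subject with the same censoring distribution. That subject may have different features and a different event-time distribution. If censoring does not depend on the features, any other subject will do. If it depends on them through a stratum, any subject of the same stratum will do.
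- **A bound on the hazard.** Use any $\mu$ whose hazard rate $\lambda_\mu$ is at least the censoring hazard rate $\lambda_C$; then $W$ has hazard rate $\lambda_\mu-\lambda_C$. Subject to this bound, censoring may depend on $x$ arbitrarily. The uniform distribution on $(0,z_{\max})$ is admissible if $\lambda_C(t)\le1/(z_{\max}-t)$, for example if $C$ has a nondecreasing density on that interval.

### 4.1 Ranked Probability Score

Our main theorem allows the reference forecast to move from the truth halfway to its competitor.

**Theorem 4.3.** *Let $\mu$ be admissible, let $0\le\alpha\le\frac12$, and let $R=(1-\alpha)F+\alpha\hat F$. Then*

$$\mathbb E[S_{\rm RPS}(\hat F;R)-S_{\rm RPS}(F;R)]\ \ge\ (1-2\alpha)\|\hat F-F\|^2+\alpha\, d(\hat F)^2 .$$

*In particular,*

$$\mathbb E[D_{\rm RPS}(F,\hat F)]\ \ge\ \tfrac12\,d(\hat F)^2,$$

*and the constant $\frac12$ cannot be increased. If $\mu$ gives positive mass to every open subinterval of $(0,t^*)$, then $S_{\rm RPS}$ is strictly proper with midpoint weights on $(0,t^*)$.*

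*Proof.* See Appendix A.1.

The case $\alpha=0$, in which the proof does not use admissibility, is Theorem 4.8 of Yanagisawa (2023). The case $\alpha=\frac12$ removes the oracle. For observed-time thresholds and strictly increasing event-time CDFs, strictness holds up to the end of follow-up.

We next determine exactly which thresholds work. Suppose that $G$ is continuous and positive on $[0,t^*)$ and that $\mu((0,t^*))=1$. Let $\Lambda=-\log G$. Let $h\in[0,\infty]$ be the least constant such that

$$\|H\varphi\|\le h\|\varphi\|,\qquad H\varphi(t)=\int_0^t\varphi\,d\Lambda,\tag{2}$$

for all bounded Borel functions $\varphi$ that vanish near $t^*$, with $h=\infty$ if no finite constant exists.

**Theorem 4.4.** *In this setting, $S_{\rm RPS}$ is proper with midpoint weights if and only if $h\le2$. If $h>2$, properness fails even for continuous CDFs that are strictly increasing on $(0,t^*)$.*

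**Corollary 4.5.** *Let $\mu$ be uniform on $(0,z_{\max})$.*

*(a) If $\lambda_C\le b$, then $h\le 2bz_{\max}/\pi$, with equality when $\lambda_C\equiv b$. Under exponential censoring, $S_{\rm RPS}$ is therefore proper with midpoint weights if and only if*

$$\Pr(C\ge z_{\max})\ge e^{-\pi}\approx0.043 .$$

*(b) If $\lambda_C(t)\le a/(z_{\max}-t)$, then $h\le2a$, with equality when the hazard equals this bound.*

*Proof.* Both statements are proved in Appendix A.2.

Thus uniform thresholds tolerate heavy exponential censoring. Part (b) shows that the condition $\lambda_C\le\lambda_\mu$ cannot be relaxed by any constant factor.

### 4.2 Pinball Loss

Let $\rho_\tau(q,y)=(\mathbf 1(y\le q)-\tau)(q-y)$ be the pinball loss. We measure time on the scale $M(t)=\mu((0,t))$, and we put $m_\tau=M(\hat F^{-1}(\tau))$, where $\hat F^{-1}(\tau)=\inf\{t:\hat F(t)\ge\tau\}$. Portnoy's loss, averaged over quantile levels, is

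$$S_{\rm Por}(\hat F;R)=\int_0^1\big[\omega_\tau\,\rho_\tau(m_\tau,M(z))+(1-\omega_\tau)\,\rho_\tau(m_\tau,1)\big]\,d\tau,$$

where

$$\omega_\tau=\delta+(1-\delta)\frac{(\tau-R(z))_+}{1-R(z)} .$$

If $\mu$ is uniform on $(0,z_{\max})$ and the forecasts are supported on $(0,z_{\max}]$, score differences are those of the usual loss divided by $z_{\max}$. For observed-time thresholds, $M$ replaces times by their ranks.

**Theorem 4.6.** *If $\mu$ is admissible, then*

$$\mathbb E[D_{\rm Por}(F,\hat F)]\ \ge\ \tfrac14\int\Pr(C>t)\,(\hat F(t)-F(t))^2\,\mu(dt).$$

*If $\mu$ also gives positive mass to every open subinterval of $(0,t^*)$, then $S_{\rm Por}$ is strictly proper with midpoint weights on $(0,t^*)$.*

*Proof.* See Appendix A.3.

The pinball score of Jonkers et al. (2026), which uses the true censoring distribution, has constant $\frac12$ in place of $\frac14$ after averaging over $\tau$.

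### 4.3 Brier Score at Fixed Thresholds

Suppose now that the thresholds are prescribed and that nothing is known about censoring. Then changing the weights is not enough.

**Theorem 4.7.** *For every $\mu$ there are two forecasts $F_0,F_1$, and a censoring distribution under which follow-up is complete with positive probability, such that the following holds. Let $D$ be any real function of $(z,\delta)$ that equals $D_{\rm RPS}(F_0,F_1)$ when $\delta=1$. Then either $\mathbb E[D]<0$ when $F=F_0$, or $\mathbb E[D]>0$ when $F=F_1$.*

*Proof.* See Appendix A.4.

A comparison that is valid for all censoring distributions must therefore also change the treatment of uncensored observations. One extra term suffices. Let $R=(F_0+F_1)/2$ and suppose that $\bar R(\zeta)>0$. For $t\le\zeta$ put

$$\eta(t)=\frac{F_1(t)-F_0(t)}{2\bar R(t)},\qquad V(t)=\frac{R(t)-y_t}{\bar R(t)},$$

and define

$$D^*_\zeta(F_0,F_1)=2D_\zeta(F_0,F_1)-8\bar R(\zeta)^2\int_{(0,\zeta]}V(t-)\,d\eta(t).$$

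If $\bar R(\zeta)=0$, set $D_\zeta^*=0$. This statistic also changes sign when the forecasts are exchanged.

**Theorem 4.8.** *For every threshold $\zeta$, every censoring distribution, and all $F,\hat F$, we have $|D^*_\zeta|\le16$ and*

$$\mathbb E[D^*_\zeta(F,\hat F)]\ \ge\ G(\zeta)\,(\hat F(\zeta)-F(\zeta))^2 .$$

*Proof.* See Appendix A.4.

Averaging over any fixed grid gives the margin $d(\hat F)^2$ under Assumption 3.1 alone. The proof shows that $D^*_\zeta$ is a weighted statistic of log-rank type. The results in the next two sections concern the uncorrected score.

## 5 Evaluation Metrics

In applications both forecasts are usually wrong. The comparison still favors a forecast whose error is smaller by a constant factor.

**Theorem 5.1.** *Let $F_0,F_1$ be arbitrary forecasts.*

*(a) If $\mu$ is admissible, then*

$$\mathbb E[D_{\rm RPS}(F_0,F_1)]\ge\tfrac18\big(d(F_1)^2-36\|F_0-F\|^2\big).$$

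*(b) In the setting of Theorem 4.4, suppose that $h<2$ and put $\kappa=(2-h)/(2+h)$. Then*

$$\kappa\, d(F_1)^2-\kappa^{-1}d(F_0)^2\ \le\ \mathbb E[D_{\rm RPS}(F_0,F_1)]\ \le\ \kappa^{-1}d(F_1)^2-\kappa\, d(F_0)^2 .$$

*Proof.* See Appendix A.5.

The benchmark score has expected difference $d(F_1)^2-d(F_0)^2$. By (b), not knowing the censoring distribution changes each of these two terms by a factor of at most $\kappa^{-1}$.

These results give a test-set metric with no nuisance model. Let $(x_i,z_i,\delta_i)$, $i\le n$, be i.i.d., with censoring independent of the features. Score each subject on the grid formed by the other observed times:

$$U_n=\frac1{n(n-1)}\sum_{i\ne j}D_{z_j}\big(F_0(\cdot\mid x_i),F_1(\cdot\mid x_i)\big),$$

where the $(i,j)$ term uses the outcome $(z_i,\delta_i)$. For every $n\ge2$, the mean $m$ of $U_n$ equals $\mathbb E[D_{\rm RPS}(F_0,F_1)]$, averaged over $x$, with $\mu$ the marginal law of $z$. This $\mu$ is admissible, so Theorems 4.3 and 5.1(a) apply exactly at every sample size. The terms lie in $[-1,1]$. Hence, if $m>0$, the inequality of Hoeffding (1963) for U-statistics gives

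$$\Pr(U_n\le0)\le\exp(-\lfloor n/2\rfloor m^2/2).$$

## 6 Training by Iterative Reweighting

IR takes the current model as the reference forecast and treats the resulting weights as constants in each update. Properness for correct weights shows that the truth is a fixed point. It does not exclude other fixed points or imply convergence. We obtain both conclusions for convex model families.

**Theorem 6.1.** *Let $\mathcal F$ be a convex family of conditional forecasts that contains the truth. For each $x$, let $\mu_x$ be admissible for the censoring distribution at $x$.*

*(a) If $R\in\mathcal F$ minimizes $\hat F\mapsto\mathbb E[S_{\rm RPS}(\hat F;R)]$ over $\mathcal F$, then $\mathbb E_X[d(R)^2]=0$.*

*(b) Suppose that $\mathcal F=\{F_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is closed and convex and*

$$F_\theta(t\mid x)=\psi_0(x,t)+\theta^\top\psi(x,t),\qquad |\psi(x,t)|\le1 .$$

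*Let $\theta^*$ be a true parameter, and let $\theta_1\in\Theta$ satisfy $|\theta_1-\theta^*|\le r$. Let $(x_i,z_i,\delta_i,\zeta_i)$ be i.i.d., with $\zeta_i\sim\mu_{x_i}$ independent of $(z_i,\delta_i)$ given $x_i$. Define*

$$\theta_{i+1}=\Pi_\Theta\Big(\theta_i-\frac r{\sqrt n}\big(F_{\theta_i}(\zeta_i\mid x_i)-y_i\big)\psi(x_i,\zeta_i)\Big),$$

*where $\Pi_\Theta$ is Euclidean projection and $y_i$ is the label at $\zeta_i$ with reference $F_{\theta_i}(\cdot\mid x_i)$. Then $\bar\theta=n^{-1}\sum_{i\le n}\theta_i$ satisfies*

$$\mathbb E[d(F_{\bar\theta})^2]\le 2r/\sqrt n,$$

*where the expectation is over the sample and a new $X$.*

*Proof.* See Appendix A.6.

## 7 Conclusion

The censored ranked probability score and Portnoy's loss remain strictly proper when the true weights are replaced by those of the average of the two forecasts under comparison, provided that the thresholds are admissible. Such thresholds can be read from the data or obtained from a bound on the censoring hazard. For the ranked probability score under continuous censoring, a Hardy inequality with constant 2 is the exact requirement. The convergence of IR for nonconvex families, such as a neural network of fixed architecture, remains open.

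## References

- Alberge, J., Maladière, V., Grisel, O., Abécassis, J., and Varoquaux, G. Survival models: Proper scoring rule and stochastic optimization with competing risks. *AISTATS*, 2025.
- Baraud, Y. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151, 2011.
- Dawid, A. P. and Musio, M. Theory and applications of proper scoring rules. *Metron*, 72, 2014.
- Efron, B. The two sample problem with censored data. *Fifth Berkeley Symposium*, vol. 4, 1967.
- Efron, B. and Johnstone, I. M. Fisher's information in terms of the hazard rate. *Annals of Statistics*, 18, 1990.
- Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *JRSS B*, 78, 2016.
- Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102, 2007.
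- Graf, E., Schmoor, C., Sauerbrei, W., and Schumacher, M. Assessment and comparison of prognostic classification schemes for survival data. *Statistics in Medicine*, 18, 1999.
- Han, X., Goldstein, M., Puli, A., Wies, T., Perotte, A., and Ranganath, R. Inverse-weighted survival games. *NeurIPS*, 2021.
- Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Jonkers, J., Van Wallendael, G., Duchateau, L., and Van Hoecke, S. Proper scoring rules for right-censored survival data. arXiv:2606.06393, 2026.
- Kvamme, H. and Borgan, Ø. The Brier score under administrative censoring: Problems and a solution. *JMLR*, 24, 2023.
- Pearce, T., Jeong, J.-H., Jia, Y., and Zhu, J. Censored quantile regression neural networks for distribution-free survival analysis. *NeurIPS*, 2022.
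- Portnoy, S. Censored regression quantiles. *JASA*, 98, 2003.
- Rindt, D., Hu, R., Steinsaltz, D., and Sejdinovic, D. Survival regression with proper scoring rules and monotonic neural networks. *AISTATS*, 2022.
- Ritov, Y. and Wellner, J. A. Censoring, martingales, and the Cox model. *Contemporary Mathematics*, 80, 1988.
- Taggart, R. J., Loveday, N., and Louis, S. Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835, 2026.
- Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.
- Yanagisawa, H. Proper scoring rules for survival analysis. *ICML*, 2023. arXiv:2305.00621.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs of Theorems

We start with an identity that holds for every $\mu$. Fix a reference forecast $R$. For $c\le t$ put $k(c,t)=1-w_R(c,t)$, and extend $k$ symmetrically. Then $0\le k\le1$, $k(t,t)=1$, and $\bar R(t)=\bar R(c)k(c,t)$ for $c\le t$. For a bounded Borel function $g$, define

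$$A_Rg(t)=\mathbb E\big[k(C\wedge t,t)\,g(C\wedge t)\big].$$

Checking the cases $C>t$ and $C\le t$ gives

$$1-y_t=\mathbf 1(T>C\wedge t)\,k(C\wedge t,t).\tag{3}$$

By Assumption 3.1, $1-\mathbb E[y_t]=A_R\bar F(t)$. Since also $\bar R=A_R\bar R$, we obtain

$$R(t)-\mathbb E[y_t]=A_R(R-F)(t).\tag{4}$$

Now $S_t(F_1;R)-S_t(F_0;R)=(F_1(t)-F_0(t))(F_0(t)+F_1(t)-2y_t)$. Hence

$$\mathbb E[S_{\rm RPS}(F_1;R)-S_{\rm RPS}(F_0;R)]=\big\langle F_1-F_0,\ F_0+F_1-2R+2A_R(R-F)\big\rangle .\tag{5}$$

For the midpoint $R$ and $g_j=F_j-F$, this becomes

$$\mathbb E[D_{\rm RPS}(F_0,F_1)]=\langle g_1-g_0,\ A_R(g_0+g_1)\rangle.\tag{6}$$

### A.1 Ranked Probability Score with Admissible Thresholds

Let $\zeta\sim\mu$ be independent of $C$, and put $\|g\|_*^2=\mathbb E[g(\zeta\wedge C)^2]$. Restricting the expectation to $\{\zeta\le C\}$ shows that

$$\|g\|_*^2\ge\int Gg^2\,d\mu.\tag{7}$$

**Lemma A.1.** *If $\mu$ is admissible, then $\langle g,A_Rg\rangle\ge\frac12\|g\|_*^2$ and $\|g\|_*^2\le2\|g\|^2$ for every forecast $R$ and every bounded Borel function $g$.*

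*Proof.* Take $C,C',W$ independent, and put $\zeta=C'\wedge W$ and $\zeta'=C\wedge W$. Given $W$, the variables $\zeta$ and $\zeta'$ are i.i.d. Their minimum $\xi$ equals $\zeta\wedge C$. The second claim follows from $g(\xi)^2\le g(\zeta)^2+g(\zeta')^2$.

Whichever of $\zeta,\zeta'$ is smaller, and also when they are equal,

$$g(\zeta)k(\xi,\zeta)g(\xi)+g(\zeta')k(\xi,\zeta')g(\xi)=g(\xi)^2+k(\zeta,\zeta')g(\zeta)g(\zeta').$$

The first term on the left has mean $\langle g,A_Rg\rangle$. By exchangeability, so does the second. Therefore

$$2\langle g,A_Rg\rangle=\|g\|_*^2+\mathbb E[k(\zeta,\zeta')g(\zeta)g(\zeta')].\tag{8}$$

It remains to show that the last term is nonnegative. Put $e(t)=\mathbf 1(\bar R(t)=0)$ and $e_v(t)=\mathbf 1(v<\bar R(t)^2)/\bar R(t)$ for $0<v<1$, with $0/0=0$. For $a,b>0$ we have $\min(a,b)/\max(a,b)=\min(a^2,b^2)/(ab)$, and so

$$k(s,t)=e(s)e(t)+\int_0^1e_v(s)e_v(t)\,dv .$$

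Fubini's theorem applies because $k\le1$ and $g$ is bounded. Conditional independence then gives

$$\mathbb E[k(\zeta,\zeta')g(\zeta)g(\zeta')\mid W]=\big(\mathbb E[e(\zeta)g(\zeta)\mid W]\big)^2+\int_0^1\big(\mathbb E[e_v(\zeta)g(\zeta)\mid W]\big)^2dv\ \ge0 .$$

Together with (8), this proves the first claim. ∎

*Proof of Theorem 4.3.* Put $g=\hat F-F$, so that $R-F=\alpha g$. By (5), the expected difference equals

$$(1-2\alpha)\|g\|^2+2\alpha\langle g,A_Rg\rangle .$$

Lemma A.1 and (7) give the stated bound.

Suppose that $\mu$ gives positive mass to every open subinterval of $(0,t^*)$. Admissibility gives $\Pr(C>t)\ge\mu((t,\infty))>0$ for $t<t^*$. Thus $d(\hat F)=0$ forces $g$ to vanish on a dense subset of $(0,t^*)$, and by right continuity on the whole interval.

To see that $\frac12$ is optimal, let $C$ equal $1$ and $2$ with probabilities $1-\gamma$ and $\gamma$, and let $\mu$ be the law of $C$. Take $F(1)=F(2)=\frac12$, $g(1)=-\gamma\varepsilon$ and $g(2)=(1-\gamma)\varepsilon$. Then

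$$\frac{\langle g,A_Rg\rangle}{d(\hat F)^2}=\frac{1+(1-\gamma)(1-k(1,2))}{2-\gamma}.$$

As $\varepsilon\to0$ we have $k(1,2)\to1$. Letting $\gamma\to0$ afterwards makes the ratio tend to $\frac12$. ∎

### A.2 Ranked Probability Score with Prescribed Thresholds

For $s<t^*$, let $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ refer to $\mu$ restricted to $(0,s]$.

**Lemma A.2.** *In the setting of Theorem 4.4, suppose that $h<\infty$. For a forecast $R$ and a bounded Borel function $g$, put $p=\sqrt G\,g$ and $q=A_Rg/\sqrt G$. Then, for every $s<t^*$,*

$$\|q-p\|_s\le\tfrac h2\,\|q+p\|_s .$$

*Proof.* Put $u=q-p$ and $\varphi=(q+p)/2=\sqrt G\,g+u/2$. Both are bounded on $(0,s]$. The law of $C$ on $(0,t^*)$ is $G\,d\Lambda$, so

$$u(t)=G(t)^{-1/2}\int_0^tk(c,t)g(c)G(c)\,d\Lambda(c).$$

Where $\bar R(t)>0$, we have $k(c,t)=\bar R(t)/\bar R(c)$. The product rule and $d(G^{-1/2})=\frac12G^{-1/2}d\Lambda$ give $d(u/\bar R)=(\varphi/\bar R)\,d\Lambda$ there. Hence

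$$u(t)=\int_0^tk(c,t)\varphi(c)\,d\Lambda(c).\tag{9}$$

If $\bar R$ first vanishes at $t_0\le t$, then $k(c,t)=\mathbf 1(c\ge t_0)$. The same calculation, started at $t_0$ and with $1$ in place of $\bar R$, again gives (9). Since $0\le k\le1$, we have $|u|\le H|\varphi|$. Now apply (2) to $|\varphi|\mathbf 1_{(0,s]}$. ∎

*Proof of Theorem 4.4.* Suppose that $h\le2$, and let $g=\hat F-F$. By Lemma A.2,

$$4\langle g,A_Rg\rangle_s=4\langle p,q\rangle_s=\|q+p\|_s^2-\|q-p\|_s^2\ge0 .$$

Both $g$ and $A_Rg$ are bounded, so we may let $s\uparrow t^*$. Properness follows from (6).

Conversely, suppose that $h>2$. By monotone convergence, there are $s<t^*$ and a bounded $\varphi$ supported in $(0,s]$ such that $u=H\varphi$ satisfies $\|u\|_s>2\|\varphi\|_s$. Define $g=(\varphi-u/2)/\sqrt G$ on $(0,s]$ and $g=0$ elsewhere. On $(0,s]$ we have $d(\sqrt G\,u)=gG\,d\Lambda$, and therefore

$$\mathbb E[g(C\wedge t)]=G(t)g(t)+\sqrt{G(t)}\,u(t)=\sqrt{G(t)}\,\big(\varphi(t)+u(t)/2\big).$$

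It follows that

$$Q(g):=\int g(t)\,\mathbb E[g(C\wedge t)]\,\mu(dt)=\|\varphi\|_s^2-\tfrac14\|u\|_s^2<0 .$$

Let $\nu$ be the sum of $\mu$ and the law of $C$, restricted to $(0,t^*)$. By the Cauchy–Schwarz inequality, $Q$ is a continuous quadratic form on $L^2(\nu)$. Smooth compactly supported functions are dense in this space. We may therefore replace $g$ by a smooth function supported in some $[a,b]\subset(0,t^*)$, keeping $Q(g)<0$.

Fix $L>\sup|g'|$. For small $\varepsilon>0$, choose a continuous CDF $F$ that is strictly increasing on $(0,t^*)$ and equals $\frac12+\varepsilon Lt$ on $[a,b]$. Then $\hat F=F+\varepsilon g$ is also a continuous CDF that is strictly increasing on $(0,t^*)$. For their midpoint, $k\to1$ uniformly on $[a,b]^2$ as $\varepsilon\to0$, and no other values of $k$ contribute to (6). Hence

$$\varepsilon^{-2}\,\mathbb E[D_{\rm RPS}(F,\hat F)]\to Q(g)<0 .\qquad∎$$

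*Proof of Corollary 4.5.* We use two classical inequalities, in both of which the constant is best possible (Hardy et al., 1952, Theorems 256 and 328):

$$\int_0^\ell\Big(\int_0^t\varphi\Big)^2dt\le\frac{4\ell^2}{\pi^2}\int_0^\ell\varphi^2,\qquad\int_0^\infty\Big(\int_v^\infty\frac{\varphi(r)}r\,dr\Big)^2dv\le4\int_0^\infty\varphi^2 .$$

By density, the constants remain best possible for bounded functions with compact support in the open interval. By scale invariance, the second remains best possible on $(0,z_{\max})$. Replacing $\varphi$ by $|\varphi|$ shows that $h$ is nondecreasing in $\lambda_C$. The first inequality with $\ell=z_{\max}$ gives (a). The second with $v=z_{\max}-t$ gives (b). ∎

### A.3 Pinball Loss

*Proof of Theorem 4.6.* We use the mixture representation of the pinball loss (see Ehm et al., 2016). For $q,y\in(0,\infty]$, with $M(\infty)=1$,

$$\rho_\tau(M(q),M(y))=\int\big[(1-\tau)\mathbf 1(y\le t)+\mathbf 1(q\le t)\,(\tau-\mathbf 1(y\le t))\big]\,\mu(dt).$$

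Indeed, the integrand is $1-\tau$ on $[y,q)$, is $\tau$ on $[q,y)$, and is zero elsewhere. Since $\hat F^{-1}(\tau)\le t$ if and only if $\tau\le\hat F(t)$, we get

$$D_{\rm Por}(F,\hat F)=\int\int_{F(t)}^{\hat F(t)}\big(\tau-\mathbf 1(z\le t)\,\omega_\tau\big)\,d\tau\,\mu(dt),$$

where the inner integral is oriented.

Let $g=\hat F-F$ and $R=F+g/2$. We have $\bar R\ge\bar F/2$, so $\bar R(z)>0$ almost surely on $\{\delta=0\}$. On that event,

$$\omega_\tau=\frac{\tau-R(z)}{\bar R(z)}+\frac{(R(z)-\tau)_+}{\bar R(z)} .$$

Without the second summand, the inner integrand is affine in $\tau$. Its integral is then $g(t)$ times its value at the midpoint $\tau=R(t)$, namely $g(t)(R(t)-y_t)=\frac12D_t(F,\hat F)$. Thus

$$D_{\rm Por}=\tfrac12D_{\rm RPS}-\int J_t\,\mu(dt),\qquad J_t=\frac{\mathbf 1(\delta=0,\ z\le t)}{\bar R(z)}\int_{F(t)}^{\hat F(t)}(R(z)-\tau)_+\,d\tau .$$

For $z\le t$, the last integral is at most

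$$\int_{F(z)}^1(R(z)-\tau)_+\,d\tau\le \frac{g(z)^2}{8},$$

whatever its orientation. Given $C=c$, the event $\{\delta=0\}$ has probability $\bar F(c)\le2\bar R(c)$. Hence

$$\mathbb E\int J_t\,\mu(dt)\le\tfrac14\,\mathbb E[g(C)^2\mathbf 1(C\le\zeta)].$$

On the other hand, (6) and Lemma A.1 give

$$\tfrac12\mathbb E[D_{\rm RPS}]\ge\tfrac14\|g\|_*^2=\tfrac14\mathbb E[g(\zeta)^2\mathbf 1(\zeta<C)]+\tfrac14\mathbb E[g(C)^2\mathbf 1(C\le\zeta)].$$

Subtracting proves the bound. Strictness follows as in Theorem 4.3. ∎

### A.4 Brier Score at Fixed Thresholds

*Proof of Theorem 4.7.* Choose $0<c<s$ with $\mu(\{c\})=0$ and $\mu((c,s))>0$. Then choose $0<a<c<b<s$, with $a$ and $b$ so close to $c$ that

$$\beta:=\tfrac3{16}\mu([b,s))-\tfrac34\mu([a,b))>0 .$$

Let $F_0$ have mass $\frac12$ at each of $a$ and $s$. Let $F_1$ have mass $\frac34$ at $b$ and mass $\frac14$ at $s$. Let $C=s$ with probability $\gamma$ and $C=c$ otherwise.

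At the observation $(a,1)$,

$$D=\int_{[a,\infty)}(\bar F_1^2-\bar F_0^2)\,d\mu=-\beta .$$

Let $v$ be the value of $D$ at $(c,0)$, and put $N=\|F_1-F_0\|^2\le1$. When $C=s$ there is no censoring. Writing $\mathbb E_j$ for expectation when $F=F_j$, we have

$$\mathbb E_0[D]=\gamma N+(1-\gamma)\frac{v-\beta}2,\qquad \mathbb E_1[D]=-\gamma N+(1-\gamma)v .$$

Therefore $2\mathbb E_0[D]-\mathbb E_1[D]=3\gamma N-(1-\gamma)\beta$. This does not depend on $v$, and it is negative for small $\gamma>0$. So $\mathbb E_0[D]\ge0$ and $\mathbb E_1[D]\le0$ cannot both hold. ∎

*Proof of Theorem 4.8.* If $\bar R(\zeta)=0$, both forecasts equal $1$ at $\zeta$ and there is nothing to prove. Otherwise $\eta$ and $V$ are right continuous and of bounded variation on $[0,\zeta]$, and both vanish at $0$. Also $|\eta|\le1$, because $|F_1-F_0|\le\bar F_0+\bar F_1$.

Since $D_\zeta=4\bar R(\zeta)^2\eta(\zeta)V(\zeta)$, integration by parts gives

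$$D_\zeta^*=8\bar R(\zeta)^2\int_{(0,\zeta]}\eta\,dV .$$

By (3),

$$V(t)=\frac{\mathbf 1(T>C\wedge t)}{\bar R(C\wedge t)}-1=\frac1{\bar R(z\wedge t)}-1-\frac{\delta\,\mathbf 1(z\le t)}{\bar R(z\wedge t)} .$$

The second expression shows that $V$ has total variation at most $2/\bar R(\zeta)$ on $[0,\zeta]$. Thus $|D^*_\zeta|\le16$.

With $F_0=F$ and $F_1=\hat F$, the first expression shows that $\mathbb E[V(t)\mid C]=\eta(C\wedge t)$. The conditional mean of the signed measure $dV$ on $(0,\zeta]$ is therefore $d\eta$ restricted to $(0,C\wedge\zeta]$. For $t\le\zeta$,

$$\int_{(0,t]}\eta\,d\eta=\tfrac12\eta(t)^2+\tfrac12\sum_{s\le t}(\eta(s)-\eta(s-))^2\ge\tfrac12\eta(t)^2 .$$

Consequently,

$$\mathbb E[D^*_\zeta]\ge4\bar R(\zeta)^2\,\mathbb E[\eta(C\wedge\zeta)^2]\ge4\bar R(\zeta)^2G(\zeta)\eta(\zeta)^2=G(\zeta)(\hat F(\zeta)-F(\zeta))^2 .\qquad∎$$

### A.5 Evaluation Metrics

*Proof of Theorem 5.1.* Put $g_j=F_j-F$ and $g=g_0+g_1$.

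(a) Jensen's inequality and $0\le k\le1$ give $\|A_Rg\|\le\|g\|_*$. By (6) and Lemma A.1,

$$\mathbb E[D_{\rm RPS}]=\langle g-2g_0,A_Rg\rangle\ge\tfrac12\|g\|_*^2-2\|g_0\|\,\|g\|_*\ge\tfrac14\|g\|_*^2-4\|g_0\|^2 .$$

By (7) and the second claim of Lemma A.1,

$$\|g\|_*^2\ge\tfrac12\|g_1\|_*^2-\|g_0\|_*^2\ge\tfrac12d(F_1)^2-2\|g_0\|^2 .$$

Combining the two displays proves (a).

(b) Put $a=h/2$, $c=(1+a^2)/(1-a^2)$ and $\sigma=2a/(1-a^2)$. Then $c^2-1=\sigma^2$, $c-\sigma=\kappa$ and $c+\sigma=\kappa^{-1}$. Let $p,q$ be as in Lemma A.2. Squaring that lemma gives $\|p\|_s^2+\|q\|_s^2\le2c\langle p,q\rangle_s$, which is equivalent to

$$\|q-cp\|_s\le\sigma\|p\|_s .$$

Put $p_j=\sqrt G\,g_j$, so that $p=p_0+p_1$. Then

$$\begin{aligned}\langle g_1-g_0,A_Rg\rangle_s&=c\langle p_1-p_0,p\rangle_s+\langle p_1-p_0,q-cp\rangle_s\\&\ge c\big(\|p_1\|_s^2-\|p_0\|_s^2\big)-\sigma\|p_1-p_0\|_s\|p_1+p_0\|_s\\&\ge(c-\sigma)\|p_1\|_s^2-(c+\sigma)\|p_0\|_s^2 .\end{aligned}$$

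The last step uses $\|p_1-p_0\|_s\|p_1+p_0\|_s\le\|p_0\|_s^2+\|p_1\|_s^2$, which follows from the parallelogram law. Letting $s\uparrow t^*$ and using (6) gives the lower bound. Exchanging $F_0$ and $F_1$ gives the upper bound. ∎

### A.6 Iterative Reweighting

*Proof of Theorem 6.1.* For every conditional forecast $R$, equation (4), Lemma A.1 and (7) give

$$\mathbb E\big[(R-F)(\zeta\mid X)\,\big(R(\zeta\mid X)-y_\zeta\big)\big]=\mathbb E_X\langle R-F,A_R(R-F)\rangle\ge\tfrac12\mathbb E_X[d(R)^2],\tag{10}$$

where the label uses $R$ as its reference.

(a) The derivative of $\varepsilon\mapsto\mathbb E[S_{\rm RPS}(R+\varepsilon(F-R);R)]$ at $0$ is $-2$ times the left side of (10). This derivative is nonnegative, because $\mathcal F$ is convex and $R$ is a minimizer. Hence $\mathbb E_X[d(R)^2]=0$.

(b) We use the standard telescoping argument for projected gradient steps (Zinkevich, 2003). Put $\beta=r/\sqrt n$ and $v_i=(F_{\theta_i}(\zeta_i\mid x_i)-y_i)\psi(x_i,\zeta_i)$, so that $|v_i|\le1$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, and so

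$$|\theta_{i+1}-\theta^*|^2\le|\theta_i-\theta^*|^2-2\beta(\theta_i-\theta^*)^\top v_i+\beta^2 .$$

We have $(\theta_i-\theta^*)^\top\psi=F_{\theta_i}-F$, and the $i$th observation is independent of $\theta_i$. Thus (10) yields

$$\mathbb E[(\theta_i-\theta^*)^\top v_i]\ge\tfrac12\mathbb E[d(F_{\theta_i})^2].$$

Summing over $i$ gives

$$\frac1n\sum_{i=1}^n\mathbb E[d(F_{\theta_i})^2]\le\frac{r^2}{n\beta}+\beta=\frac{2r}{\sqrt n}.$$

The claim follows because $\theta\mapsto d(F_\theta)^2$ is convex. ∎
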